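# Worst-Case Sojourn Time in Uncoded P2P File-Sharing with Random Contacts and Arbitrary Arrivals is $\Theta(K+\sqrt K\log n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay guarantees for BitTorrent-like networks with non-persistent peers usually concern a steady-state mean under Poisson arrivals. We determine what can be promised to *every* peer under *every* arrival pattern. The model has a file of $K$ pieces, one seed, at most $n$ peers, and uniformly random push contacts that carry one uncoded piece. Let $\nu$ be the smaller of the seed's and a peer's contact rates. We give a tracker-assisted piece-selection policy under which, with high probability, each peer leaves within $((1+\gamma)K+C_\gamma\sqrt K\log n)/\nu$ time units, even if an adaptive adversary chooses the arrivals. Here $\gamma>0$ is arbitrary. A converse for all policies shows that the order $K+\sqrt K\log n$ is optimal. As $K,n\to\infty$, the ideal time $(1+o(1))K/\nu$ can be guaranteed to everyone if and only if $\log n=o(\sqrt K)$. For the average sojourn time and the flush-out time of a flash-crowd, the overhead is only of order $\log n$. Network coding reduces the worst case to $O(K+\log n)$.

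**Index Terms.** P2P File-Sharing, Flash-Crowds, Adversarial Arrivals, Sojourn Time, Mode-Suppression, Network Coding.

## I. Introduction

Suppose that a seed must deliver a file, cut into $K$ pieces, to peers who meet at random and leave as soon as they have all of it. Hajek and Zhu [2] showed that greedy sharing fails in this setting. If peers arrive faster than the seed uploads pieces, one piece becomes rare and the population grows without bound. Several policies avoid this by withholding some transfers. One of them is Rarest-First with Probabilistic-Mode-Suppression (RFwPMS), due to Khan, Moharrami and Subramanian [1].

The authors of [1] ask three things of a policy:

- stability at every arrival rate, with one swarm or several;
- short sojourn times in steady state;
- fast clearing of transients such as flash-crowds.

They prove the first. For the second they bound the single-swarm mean by $O(K^6)$, while their simulations indicate linear growth. They study the third by simulation, and point out that real arrivals are bursty and rarely stationary.

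All three are aspects of one question: *what deadline can be guaranteed to every peer when nothing is assumed about the arrivals?* For a fixed population the benchmark is $K+\log n$. We show that with arrivals the answer is $K+\sqrt K\log n$.

### A. Related Work

- Zhu and Hajek [3] obtain stability by letting complete peers dwell. Stabilizing policies for non-persistent peers appear in [4]–[7]. Reddyvari, Parag and Shakkottai [7] and Khan et al. [1] also bound the mean sojourn time independently of the arrival rate. These results assume Poisson arrivals.
- For a fixed population of persistent peers, about $K+\log_2 n$ slots are optimal if the contacts can be scheduled [8]. With random contacts, Sanghavi, Hajek and Massoulié [9] achieve $9K+O(\log n)$ slots by a local rule.
- Random linear coding achieves $O(K+\log n)$ for a fixed population [10], [11]. It is known to outperform forwarding when an adversary changes the topology [12]. Our contacts stay uniform, and only the arrivals are adversarial.
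- Our policy borrows several ideas. Cyclic transmission comes from broadcast disks [13], and assigning stripes of the file to groups of peers comes from SplitStream [14]. Spreading each piece to a constant fraction of the peers and then pulling it comes from [9], whose ADVOCATE rule also resembles our bulk rule. Our exit rule is a two-piece relative of mode-suppression [7].

### B. Contributions

a) A tracker-assisted policy that serves every peer, under arbitrary arrivals, in time $((1+\gamma)K+C_\gamma\sqrt K\log n)/\nu$ with high probability. A second parameter choice replaces $\sqrt K\log n$ by $\log n$ for the average sojourn time and for flash-crowds (Theorem 1).

b) Matching lower bounds for all uncoded policies, which place the threshold for ideal service at $\log n\asymp\sqrt K$ (Theorem 2, Corollary 1).

c) Consequences for Poisson arrivals and for multiple swarms (Corollaries 2 and 3).

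d) A proof that RFwPMS is asymptotically at least twice as slow as the optimum in flash-crowds of $K^3$ or more peers, when the two contact rates are equal (Proposition 2).

e) A separation between coded and uncoded sharing by a factor as large as order $\sqrt K$ (Proposition 3).

### C. Organization

Section II gives the model and the policy. Sections III and IV prove the upper and lower bounds. Section V discusses consequences, and Section VI concludes.

### D. Notation

Logarithms are natural, $H(u)=\sum_{j=1}^u 1/j$, and $|E|$ is the Lebesgue measure of a set of times $E$. Except in Section IV, $C$ is an absolute constant and $C_\epsilon$ depends only on $\epsilon$. Both may change from line to line.

## II. System Model

### A. Key Model Assumptions

The file has $K\ge3$ pieces, all held by a permanent seed. The network starts empty. Peers arrive with no pieces and leave at the instant they hold all $K$.

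Peers are numbered in order of arrival. An **arrival pattern** is any sequence of stopping times $a_1\le a_2\le\cdots$ with finitely many terms in each bounded interval. Batches are allowed, and arrivals may depend on the whole past of the network. A **flash-crowd** is a pattern in which all peers arrive at time $0$. We write $N(t)$ for the population and $T_p$ for the sojourn time of peer $p$.

### B. Peer-Contact Policy

Each peer contacts a uniformly chosen other peer at rate $\mu>0$. The seed contacts a uniformly chosen peer at rate $U>0$. The initiator may send one piece that it holds. This is the contact model of [1] with a single optimistic-unchoke link. Put $\nu=\min\{\mu,U\}$.

A **policy** is any non-anticipating rule that decides which piece, if any, is sent. When events coincide, the contact is processed first, then the arrivals in order, and then the policy's bookkeeping.

### C. Piece-Selection Policy (Striped Carousel)

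The parameters are $\epsilon\in(0,1/10]$ and an integer $1\le k\le K-2$. Set
$$\delta=\epsilon^3,\qquad M_0=\lceil\epsilon^{-5}\rceil,\qquad N_0=(k+M_0)/\epsilon .$$
Pieces 1 and 2 are called **keys**. The other pieces form $J=\lceil (K-2)/k\rceil$ **blocks** of size at most $k$, which are served in cyclic order.

A **round** starts whenever the network is non-empty and no round is running. Its **cohort** consists of the $Q$ peers then present. The round is **small** if $Q<N_0$ and **large** otherwise. The **participants** are the cohort in a small round, and all peers present in a large round. Their number is $P(t)$.

Let $M=Q$ if $Q\le M_0/\epsilon$, and $M=M_0$ otherwise. Participant $j$ belongs to **group** $j\bmod M$. The current block is split into $M$ **stripes** of size at most $\lceil k/M\rceil$, one per group. Put $m=\lceil k/(\epsilon Q)\rceil$. A piece is **scarce** while fewer than $\delta P(t)$ participants hold it.

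*1) Delivery phase.* Only participants and the seed take part. The roles defined below are reset in each round.

- **Release.** Suppose the seed contacts $B$, the stripe of $B$'s group has a piece not yet released in this round, and $B$ owns fewer than $m$ pieces. Then one such piece is released. Peer $B$ receives it if needed, and becomes its **owner** and first **relay**.

A contact from peer $A$ to peer $B$ follows one of three rules, chosen independently.

- **Relay** (probability $\epsilon$). Peer $A$ picks uniformly one of the scarce pieces for which it is a relay, and sends it if $B$ lacks it. Suppose it is sent, it has fewer than $P(t)/(4k)$ relays, and $B$ has adopted nothing in this round. Then $B$ **adopts** it and becomes one of its relays.
- **Fetch** (probability $\epsilon$). Peer $A$ sends a piece of the block that $B$ lacks, from the stripe of $B$'s group if possible.
- **Bulk** (probability $1-2\epsilon$). Peer $A$ sends a piece of its own group's stripe that $B$ lacks.

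If $A$ holds no suitable piece, nothing is sent.

The phase is **completed** when the whole cohort holds the block. A small round is **aborted** if $N(t)$ exceeds $(1+\epsilon)Q$ first. A new round then starts with the same block.

*2) Exit phase.* This follows each completed delivery phase. A peer becomes a **leaver** once it has been in the cohorts of $J$ completed delivery phases, so that it holds every block. A peer's **own key** is piece 1 if its number is odd, and piece 2 otherwise.

In this phase any contact, including the seed's, gives the receiver its own key if possible. Once all leavers hold their own keys, a leaver is also given the other key when possible, provided at least half of the remaining leavers have its parity. The round ends when no leaver remains, and the next round serves the next block.

Departures occur only in exit phases, and the leavers are the oldest peers present. Hence the participants of a delivery phase have consecutive numbers. Throughout the phase, $N(t)$ is non-decreasing and
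$$N(t)\le(1+\epsilon)P(t),\qquad M\le M_0/\epsilon. \tag{1}$$
Each group contains at least $(1-\epsilon)P(t)/M$ participants and at least $(1-\epsilon)Q/M$ cohort members.

*Remark.* The policy does not know $n$ or the future arrivals. Like RFwPMS, it uses global information. A tracker must maintain arrival numbers, population, chunk and relay counts, and the state of the current phase.

## III. Sojourn Times under Arbitrary Arrivals

**Theorem 1.** *For each $\gamma>0$ there is a constant $C_\gamma$ as follows. For every $K\ge3$ there are two choices of $(\epsilon,k)$, depending only on $\gamma$ and $K$, such that for every $n\ge2$ and every arrival pattern of at most $n$ peers, each statement below holds with probability at least $1-1/n$.*

*a) Under the first choice,*
$$\nu\max_p T_p\le(1+\gamma)K+C_\gamma\sqrt K\log n .$$

*b) Under the second choice, the average $\overline T$ of the sojourn times satisfies*
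$$\nu\overline T\le(1+\gamma)K+C_\gamma\log n .$$
*For a flash-crowd, the same bound holds for the flush-out time $\max_pT_p$.*

*Intuition.* The relay rule spreads each released piece to a $\delta$-fraction of the peers, and the fetch rule brings it to its group. Both steps are short compared with $k$. Bulk contacts then deliver the stripes at nearly full rate. Each of the $K/k$ rounds waits about $\log n$ for its slowest member. Each of at most $\log_2 n$ doublings of the population costs about $k$. These two losses balance at $k=\sqrt K$.

In this section we scale time so that $\nu=1$. The proof uses only the following property of the contact rates:
$$\text{each peer is contacted by the seed, and by each other peer, at rate at least } 1/N(t). \tag{2}$$

### A. Bounding Time by Counting Transfers

**Lemma 1.** *Let $\sigma$ be a stopping time, let $Z(t)$ count the unit jumps of an adapted process in $(\sigma,t]$, and let $E$ be a predictable set of times. Let $w(0),w(1),\ldots\ge w_*>0$ be known at time $\sigma$. Suppose $Z$ has intensity at least $w(Z(t-))$ on $E$. Then, with conditional probability at least $1-e^{-y}$,*
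$$(1-\epsilon)\,|E\cap[\sigma,t]|\le\sum_{j<Z(t)}\frac1{w(j)}+\frac{y}{\epsilon w_*}\qquad\text{for all }t\ge\sigma .$$

*Proof.* Put $s=\epsilon w_*$ and
$$Y(t)=\exp\Big(s(1-\epsilon)|E\cap[\sigma,t]|-s\sum_{j<Z(t)}1/w(j)\Big).$$
Outside $E$, the process $Y$ cannot increase. On $E$, with $w=w(Z(t-))$, its drift divided by $Y$ is at most
$$s(1-\epsilon)-w(1-e^{-s/w})\le s(1-\epsilon)-s\Big(1-\frac{s}{2w}\Big)\le0 .$$
So $Y$ is a non-negative supermartingale that starts at 1. The maximal inequality gives the claim. ∎

Fix $n\ge2$ and $\eta\in(0,1/2]$, and put $\Lambda=\log(nK/\eta)$. In Lemmas 2–5 we condition on the history up to a stopping time $\sigma$, and assume that the population is at most $n$ from then on.

We apply Lemma 1 with $y=b\Lambda$, where $b$ depends only on $\epsilon$ and is fixed in Section III-D. In every application, $w_*$ is bounded below by a constant depending only on $\epsilon$. We call a statement **likely** if it holds whenever the conclusions of at most $C_\epsilon nK$ such applications hold.

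Two special cases recur. Suppose that $Z$ has at most $n$ jumps, and that its intensity on $E$ is at least a constant times one of the following:

- $Z+1$;
- the number of jumps that remain, out of a total known at $\sigma$.

The sum in Lemma 1 is then harmonic, so it is likely that $|E|\le C_\epsilon\Lambda$. We call this the **harmonic bound**.

### B. The Delivery Phase

Let $\sigma$ lie in a delivery phase, and let $t\ge\sigma$ range over times at which that phase is still running. Put
$$x(t)=\log\frac{N(t)}{N(\sigma)},\qquad \rho=\frac{1-4\epsilon}{M}.$$
For a stripe of size $h$, let $\tau_1\le\dots\le\tau_h$ be its release times. We replace a release time by $\sigma$ if it is earlier, and by $\infty$ if the release does not occur in this phase.

**Lemma 2 (Releases).** *It is likely that, for every stripe, every $j\le h$ and every $t$,*
$$(1-\epsilon)(\min\{\tau_j,t\}-\sigma)\le j/\rho+C_\epsilon\Lambda .$$

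*Proof.* While the stripe has an unreleased piece, fewer than $k/M$ of its pieces have been released. So at most $k/(Mm)\le\epsilon Q/M$ members of its group own $m$ pieces. By (1) and (2), releases occur at rate at least $(1-2\epsilon)P/(MN)\ge\rho$. Apply Lemma 1. ∎

**Lemma 3 (Scarcity).** *It is likely that, for every piece $i$ of the block and every $t$, the time in $[\sigma,t]$ during which $i$ is released and scarce is at most*
$$C\epsilon k(1+x(t))+C_\epsilon\Lambda .$$

*Proof.* Let $Z_i(t)$ count the transfers of $i$ made by the relay rule in $(\sigma,t]$. Once released, $i$ has at least $Z_i+1$ holders among the participants. It is relayed only while scarce. Hence
$$Z_i(t)\le\delta P(t). \tag{3}$$

*Case 1: a small round.* A cohort member $A$ is a relay for at most $m+1$ pieces. While one of them is scarce, $A$ makes relay transfers at rate at least $\epsilon(1-\delta)Q/N\ge\epsilon/2$. By (3), the number of these transfers is at most
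$$(m+1)\delta Q\le\epsilon^2k+2\epsilon^3N_0\le3\epsilon^2k+C_\epsilon .$$
Lemma 1 bounds this time by $C\epsilon k+C_\epsilon\Lambda$ for every $A$. Take $A$ to be the owner of $i$.

*Case 2: a large round.* Here $P=N$ and $m=1$, so each peer is a relay for at most two pieces. Each piece has fewer than $N/(4k)$ adopters, so at most $N/4$ peers have adopted anything. While $i$ is scarce, at least $N/2$ peers therefore lack $i$ and have adopted nothing. If $i$ has $r$ relays, it is relayed to such peers at rate at least $\epsilon r/4$.

While $r<N/(4k)$, each of these transfers creates a relay. By the harmonic bound, this situation lasts at most $C_\epsilon\Lambda$ in total.

While $i$ is scarce and $r\ge N/(4k)$, the intensity of $Z_i$ is at least $\epsilon N/(16k)$. This is at least $w(Z_i)$, where
$$w(j)=\frac{\epsilon}{16k}\max\Big\{N(\sigma),\frac{j+1}\delta\Big\}\ge\frac1{16}.$$
By (3),
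$$\sum_{j<Z_i(t)}\frac1{w(j)}\le\frac{16k}\epsilon\int_0^{\delta N(t)}\frac{dz}{\max\{N(\sigma),z/\delta\}}=16\epsilon^2k(1+x(t)).$$
Lemma 1 finishes the proof. ∎

Call a time $t$ **calm** if $N(t)\le(1+\epsilon)Q$. The calm times form an initial segment of the phase. In a small round, all times are calm.

**Lemma 4 (Length of a delivery phase).** *It is likely that*
$$t-\sigma\le(1+C\epsilon)k+C_\epsilon\Lambda\qquad\text{for all calm }t, \tag{4}$$
$$t-\sigma\le C_\epsilon\big(k(1+x(t))+\Lambda\big)\qquad\text{for all }t. \tag{5}$$

*Proof. Step 1: each group obtains its stripe.* We claim that there is a deterministic $\Delta=C\epsilon k+C_\epsilon\Lambda$ for which the following is likely.

> $(*)$ At every calm time $t\ge\tau_j+\Delta$, all cohort members of a group hold the $j$th released piece of their stripe.

If $M=Q$, the owner is the only member of its group, and $(*)$ is immediate.

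Otherwise $M=M_0$. Fix a cohort member $B$. While $B$ lacks a non-scarce piece of its stripe, it fetches pieces of that stripe at rate at least $\epsilon\delta P/N\ge\epsilon^4/2$. The stripe has at most $\epsilon^5k+1$ pieces. By Lemma 1, this situation lasts at most $C\epsilon k+C_\epsilon\Lambda$.

At any other time when $B$ lacks a given released piece of its stripe, that piece is scarce. Lemma 3, with $x(t)\le\epsilon$, now gives $(*)$.

*Step 2: the stripes reach everyone.* Fix a stripe of size $h$ and a cohort member $B$ outside its group. An *offer* is a bulk contact to $B$ from a cohort member of that group. At calm times, offers occur at rate at least
$$\frac{(1-2\epsilon)(1-\epsilon)Q}{MN}\ge\rho .$$
Apply Lemma 1 to the offers after each of the stopping times $\tau_j+\Delta$, for all such $B$, all stripes and all $j\le h$.

Suppose $B$ still lacks a piece of the stripe at a calm time $t$. Let $t^*$ be the last offer in $(\sigma,t]$ at which nothing was sent, with $t^*=\sigma$ if there is none. By $(*)$, at time $t^*$ peer $B$ holds the $l$th released piece whenever $\tau_l+\Delta<t^*$.

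Since $B$ does not hold the whole stripe, there is a smallest $j\le h$ with $t^*\le\tau_j+\Delta$. Peer $B$ holds at least $j-1$ pieces of the stripe at time $t^*$. Every offer in $(\tau_j+\Delta,t]$ delivers a piece, so there are at most $h-j$ of them. Therefore
$$(1-\epsilon)(t-\tau_j-\Delta)^+\le(h-j)/\rho+C_\epsilon\Lambda .$$
Adding the bound of Lemma 2 gives
$$t-\sigma\le\Delta+\frac h{(1-\epsilon)\rho}+C_\epsilon\Lambda. \tag{6}$$

If instead $B$ belongs to the stripe's group, then $(*)$ gives $t<\tau_h+\Delta$, and Lemma 2 again yields (6). While the phase runs, some cohort member lacks some piece. Since $h/\rho\le(k+M)/(1-4\epsilon)$, we obtain (4).

*Step 3: arbitrary growth.* Only large rounds remain. Let a cohort member $B$ lack piece $i$ at time $t$, and split $[\sigma,t]$ into three parts.

- The part before the release of $i$ has length at most $C_\epsilon(k+\Lambda)$, by Lemma 2.
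- The part during which $i$ is released and scarce is bounded by Lemma 3.
- In the rest, $B$ lacks a non-scarce piece, so it fetches pieces of the block at rate at least $\epsilon\delta$. It can do so at most $k$ times, and Lemma 1 gives the bound $C_\epsilon(k+\Lambda)$.

Summing proves (5). ∎

### C. The Exit Phase

**Lemma 5.** *If $\sigma$ lies in an exit phase, it is likely that the phase ends by time $\sigma+C_\epsilon\Lambda$.*

*Proof.* The numbers of odd and even leavers initially differ by at most one, and the exit rule preserves this. The non-leavers have consecutive numbers. So each parity accounts for at least $N/2-1$ peers.

Split the phase into two stages at the time when all leavers hold their own keys. We treat each stage from its beginning, or from $\sigma$ if that is later.

Let $h_i$ be the number of peers holding key $i$. Let $E_i$ be the set of times in the stage at which $N\ge8$ and $h_i<N/8$. On $E_i$, at least $N/4$ peers have own key $i$ and lack it. By (2), it is sent to them at rate at least $(h_i+1)/4$.

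No such recipient departs during the same stage. Indeed, nobody departs in the first stage, and in the second these recipients are non-leavers. The harmonic bound thus gives $|E_i|\le C_\epsilon\Lambda$.

Outside $E_1\cup E_2$, a peer lacking a key is contacted by a holder of it, or by the seed, at total rate at least $1/8$. In the first stage, the number $u$ of leavers without their own key then decreases at rate at least $u/8$. In the second, the number $v$ of leavers decreases at rate at least $v/16$. The harmonic bound applies to both. ∎

### D. Combining the Rounds

Let $N_j$ be the number of peers that peer $j$ finds on arrival. The **growth seen by $p$** is
$$V_p=\sum_j\frac1{N_j},$$
where $j$ ranges over the peers that arrive strictly after time $a_p$ and before $p$ becomes a leaver.

Such a $j$ finds all of $p,\dots,j-1$ present. Also, each $j$ contributes to at most $N_j$ of the sums $V_p$. If the population stays at most $n$, these two observations give
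$$V_p\le H(n),\qquad \sum_pV_p\le\text{the number of peers}. \tag{7}$$

**Proposition 1.** *Condition on the history up to $a_p$, and suppose the population is at most $n$ from then on. With probability at least $1-\eta$,*
$$T_p\le(1+C\epsilon)K+C_\epsilon\Big(\frac Kk\Lambda+k(1+V_p)+\Lambda\min\{V_p,k\}\Big). \tag{8}$$

*Proof.* Peer $p$ first waits for the rest of at most one round. It then belongs to the cohorts of $J$ completed rounds and of some number $q$ of aborted rounds.

Each of those aborted rounds has $Q<N_0$ and sees a new arrival, which stays at least until $p$ is a leaver. So $q\le N_0$. Each also contributes at least $\log(1+\epsilon)$ to $V_p$. Hence
$$q\le C_\epsilon\min\{V_p,k\}.$$

In particular, $p$ sees at most $C_\epsilon K$ phases. Apply Lemmas 4 and 5 to each, from its start or from $a_p$. This uses Lemma 1 at most $C_\epsilon nK^2$ times. We choose $b$ so that the total failure probability is at most $\eta$.

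Let $x_r$ be the supremum of $x(t)$ in the $r$th delivery phase. The arrival of $j$ raises $\log N$ by at most $1/N_j$, so $\sum_rx_r\le V_p$. The rounds are bounded as follows.

- The initial partial round takes at most $C_\epsilon(k(1+x_r)+\Lambda)$, by (5) and Lemma 5.
- An aborted round takes at most $C_\epsilon(k+\Lambda)$, by (4).
- A completed round takes at most $(1+C\epsilon)k+C_\epsilon(kx_r+\Lambda)$. Here we use Lemma 5, together with (4) if $x_r\le\log(1+\epsilon)$ and (5) otherwise.

Summing, with $Jk\le K+k$, gives (8). ∎

*Proof of Theorem 1.* Take $\eta=n^{-2}$, so that (8) holds for all peers with probability at least $1-1/n$. Then $\Lambda=3\log n+\log K$. The terms involving $\log K$ are absorbed using the fact that any constant multiple of $\sqrt K\log K$ is at most $\epsilon K$ plus a constant.

For a), take $k=\lceil\sqrt{K-2}\rceil$ and use $V_p\le H(n)$.

For b), take $k=\max\{1,\lfloor\theta K\rfloor\}$, where $\theta=\min\{1/3,\epsilon/C_\epsilon\}$ and $C_\epsilon$ is the constant in (8). By (7), the average of the $V_p$ is at most 1. In a flash-crowd every $V_p$ is zero.

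Finally, let $\epsilon$ be a small enough multiple of $\min\{\gamma,1\}$. ∎

## IV. Lower Bounds for Every Policy

In this section $\mu$ and $U$ are fixed, and constants may depend on them.

**Theorem 2.** *The following hold for every policy, even one that knows the arrival pattern in advance.*

*a) Fix $\theta\in(0,1)$ and let $K,n\to\infty$. In a flash-crowd of $n$ peers, the expected fraction of peers with*
$$T_p<\max\Big\{(1-\theta)\frac K\nu,\ \frac{\log n}{2\mu}\Big\}$$
*tends to zero.*

*b) There are constants $c,C,n_*>0$ such that, for $n\ge\max\{K^2,n_*\}$, one deterministic pattern of $n$ peers forces, with probability at least $0.9$,*
$$\max_pT_p\ge\frac K\nu-C\sqrt K+c\min\{\log^2n,\ \sqrt K\log n\}.$$

*Intuition for b).* If the population grows at exponential rate $g$, a typical peer is young and holds about $1/g$ pieces. The frequencies of all pieces then sum to about $1/g$. For a piece to reach all of $n^{1/4}$ early peers, the time integral of its frequency must be of order $\log n$. Delivering $z$ pieces therefore takes time $T\gtrsim gz\log n$. The adversary can sustain $g\approx(\log n)/T$, which gives $T\gtrsim\sqrt z\log n$.

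*Proof of a).* The number $Y(t)$ of peers that have received a piece grows at rate at most $\mu Y+U$. So $\mathbb EY(t)\le(U/\mu)e^{\mu t}$, which is $O(\sqrt n)$ at $t=(\log n)/(2\mu)$.

Now take $t=(1-\theta)K/\nu$. If $\nu=U$, then with probability tending to one the seed has made fewer than $K$ contacts by time $t$, and nobody has left.

If $\nu=\mu$, each peer is contacted by other peers at rate at most $\mu$. So it receives $(1-\theta/2)K$ or more pieces from them by time $t$ with probability $o(1)$. Any other departed peer needed $\theta K/2$ pieces from the seed, and the expected number of such peers is $O(1/\theta)$. ∎

*Proof of b).* Put $\ell=\log n$, $R=\mu+U$ and $\kappa=1/(200R)$. Define
$$n_0=\lfloor n^{1/4}\rfloor,\qquad \nu'=\min\{U,\mu+U/n_0\},\qquad z=\min\{K,(\kappa\nu\ell/2)^2\},$$
$$T=\kappa\sqrt z\,\ell,\qquad g=\frac{\ell}{4T},\qquad t_0=\frac{(K-z-10\sqrt K)^+}{\nu'} .$$
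Choose $n_*$ so that $z\ge1$. Note that $T\ge2z/\nu$.

The first $n_0$ peers, called *early*, arrive at time 0. No others arrive before $t_0$. For $t_0\le t\le t_0+T$, the total number of arrivals by time $t$ is
$$\alpha(t)=\lfloor n^{3/4}e^{g(t-t_0)}\rfloor ,$$
so that $\alpha(t_0+T)=n$.

Let $u_i(t)$ be the number of early peers that have not received piece $i$. We use the potential
$$\Phi(t)=\sum_{i=1}^KH(u_i(t)).$$
Some early peer is present as long as $\Phi>0$.

*Step 1: the potential starts high.* Consider the average number of pieces received by an early peer up to time $t_0$. It is at most the number of seed contacts. It is also at most the total number of contacts divided by $n_0$. Hence it is dominated by a variable with mean $\nu't_0$ and variance at most $K$.

By Chebyshev's inequality, $\sum_iu_i(t_0)\ge n_0z$ with probability at least $0.99$. (If $t_0=0$, this is certain.) Concavity gives $H(u)\ge uH(n_0)/n_0$ for $u\le n_0$. So on this event
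$$\Phi(t_0)\ge zH(n_0)\ge z\ell/4. \tag{9}$$

*Step 2: it falls slowly.* Let $c_i$ be the number of present peers holding piece $i$. Each of the $u_i$ early peers lacking $i$ is contacted by one of them at rate at most $2\mu c_i/N$. A delivery lowers $\Phi$ by $1/u_i$. A seed contact lowers $\Phi$ by at most 1. Thus $\Phi$ decreases at mean rate at most
$$U+2\mu\sum_i\frac{c_i}N .$$

Let $X(t)$ count all transfers up to time $t$. Departed peers received the maximum possible number of pieces, so $\sum_ic_i/N\le X/\alpha$. For $t\in[t_0,t_0+T]$,
$$\mathbb EX(t)\le Kn_0+R\int_{t_0}^t\alpha(s)\,ds\le Kn_0+\frac{2R\,\alpha(t)}g .$$
Since $n\ge K^2$, this gives $\mathbb EX(t)/\alpha(t)\le2+8RT/\ell$. Consequently,
$$\mathbb E[\Phi(t_0)-\Phi(t_0+T)]\le4RT+\frac{16R^2T^2}\ell=\frac{\sqrt z\,\ell}{50}+\frac{z\ell}{2500}\le0.0204\,z\ell. \tag{10}$$

*Step 3: conclusion.* By (9), (10) and Markov's inequality,
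$$\mathbb P(\Phi(t_0+T)=0)\le0.01+0.0816<0.1 .$$
Outside this event, an early peer stays longer than
$$t_0+T\ge\frac{K-10\sqrt K}{\nu'}-\frac z\nu+T\ge\frac K\nu-C\sqrt K+\frac T2 .$$
The last step uses $\nu\le\nu'\le\nu+U/n_0$ and $n_0\ge\sqrt K/2$. Finally, $T/2\ge c\min\{\ell^2,\sqrt K\ell\}$. ∎

Let $D(K,n)$ be the infimum of all $d$ for which some policy achieves $\mathbb P(\max_pT_p\le d)\ge1/2$ under every pattern of at most $n$ peers.

**Corollary 1.** *For $K\ge3$ and $n\ge2$,*
$$D(K,n)=\Theta(K+\sqrt K\log n).$$
*As $K,n\to\infty$, we have $D(K,n)=(1+o(1))K/\nu$ if and only if $\log n=o(\sqrt K)$.*

*Proof.* Theorem 1a) gives the upper bounds. A lone peer needs $K$ seed contacts, so $D\ge K/(4U)$. This gives the order unless $\log n$ exceeds a large multiple of $\sqrt K$, and then Theorem 2b) gives it.

Theorem 2a) gives $D\ge(1-o(1))K/\nu$. If $\log n\ge\theta\sqrt K$ along a subsequence, Theorem 2b) shows that $D-K/\nu$ is eventually at least a positive multiple of $K$ along it. ∎

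## V. Discussion

### A. Poisson Arrivals

**Corollary 2.** *For each $\gamma>0$, a choice of $(\epsilon,k)$ as in Theorem 1a) has the following property. Under Poisson arrivals of any rate $\lambda$, a peer arriving at any given time has mean sojourn time at most*
$$d=\big((1+\gamma)K+C_\gamma\sqrt K\log(2+\lambda/\nu)\big)/\nu ,$$
*and the network is stable in the sense that $\sup_t\mathbb EN(t)\le\lambda d$.*

The proof is in the Appendix. This bound is linear in $K$. Unlike those of [1] and [7], it grows with $\lambda$, though only logarithmically.

### B. Multiple Swarms

As in [1], let swarm $W$ want a file of $K_W\ge3$ pieces. The seed holds all files, and contacts are uniform over the whole network. Each swarm runs its own copy of the policy of Theorem 1b) and ignores contacts with other swarms.

**Corollary 3.** *Consider any pattern of at most $n$ peers ($n\ge2$), of which $n_W$ belong to swarm $W$. Put $d_W=((1+\gamma)K_W+C_\gamma\log n)/\nu$. With probability at least $1-1/n$, every swarm with $n_W\ge1$ has average sojourn time at most*
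$$\sqrt{d_W/n_W}\ \sum_{W'}\sqrt{n_{W'}d_{W'}} .$$

*Proof.* Let $N_W$ be the population of swarm $W$, and run its clock at speed $N_W/N$. In this time scale the swarm satisfies (2) with $\nu/N_W$ in place of $1/N$. Its arrivals are still stopping times. Apply Proposition 1 to each peer with $\eta=n^{-2}$. As in Theorem 1b), we get
$$\int \frac{N_W^2}N\,dt\le n_Wd_W\qquad\text{for all }W.$$

Put $S_W=\int N_W\,dt$ and $S=\sum_WS_W$. These are finite, because the clock speeds sum to 1 while the network is non-empty. By Cauchy–Schwarz, $S_W\le\sqrt{S\,n_Wd_W}$. Summing over $W$ gives $\sqrt S\le\sum_W\sqrt{n_Wd_W}$. Substitute this back and divide by $n_W$. ∎

### C. Comparison with RFwPMS

In a simulated flash-crowd with $K=100$ and $n=500$, RFwPMS takes about half as long as mode-suppression [1]. In larger crowds, however, most peers receive nothing until the seed has nearly finished introducing the file.

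We use only one property of single-swarm RFwPMS. When the chunk-counts are not all equal, a contact transfers a piece of maximum count with probability at most $\exp(-(\overline c-\underline c)/(\beta K))$. Here $\overline c$ and $\underline c$ are the largest and smallest counts. For $\beta=0$ this probability is zero.

**Proposition 2.** *Fix $\mu$, $U$, $\beta\ge0$ and $\theta\in(0,1)$. Let $K\to\infty$ with $n\ge K^3$. In a flash-crowd of $n$ peers under RFwPMS, the expected fraction of peers with $T_p<(1-\theta)(K/U+K/\mu)$ tends to zero.*

*Proof.* Before the seed's $K$th contact, $\underline c=0$ and nobody leaves. With probability $1-o(1)$, this period includes $t_0=(1-\theta)K/U$.

Let $c^*=\lceil5\beta K\log K\rceil+1$. While $\overline c=c^*$ in this period, at most $Kc^*$ peers are non-empty, so $\overline c$ increases at rate at most $(\mu Kc^*+U)K^{-5}$. This rate times $t_0$ tends to zero. Hence, with probability $1-o(1)$, at most $Kc^*=o(n)$ peers are non-empty at $t_0$.

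In the next $(1-\theta)K/\mu$ time units, the seed reaches $O(K)$ peers in expectation. Any other peer that was empty at $t_0$ needs $K$ peer contacts to leave, which has probability $o(1)$. ∎

For $U=\mu$ and $n=K^3$, this time is asymptotically twice the optimum $K/\mu$.

### D. Network Coding

Suppose now that a contact may carry one $\mathbb F_2$-linear combination of the sender's data, and that a peer leaves once it can decode the file.

**Proposition 3.** *There is a tracker-assisted coded policy such that, for every $n\ge2$ and every pattern of at most $n$ peers, $\nu\max_pT_p\le C(K+\log n)$ with probability at least $1-1/n$.*

*Proof.* Scale time so that $\nu=1$. Use one block, containing pieces $3,\dots,K$, and keep the exit phase. In the delivery phase all peers participate, nothing is aborted, and each contact carries a uniform element of the sender's span of these pieces. There are at most $n$ rounds, and each peer sees at most two.

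We use Haeupler's projection argument [11]. Say that a peer *detects* a non-zero $v\in\mathbb F_2^{K-2}$ if its span is not orthogonal to $v$. A contact from a detecting sender, or from the seed, makes the receiver detect $v$ with probability at least $1/2$.

Let $h$ peers detect $v$. While $h<N/2$, this number increases at rate at least $(h+1)/4$. Otherwise, each remaining cohort member starts to detect $v$ at rate at least $1/4$.

Apply Lemma 1 to both counts, with $\epsilon=1/10$ and $y=C(K+\log n)$. Take a union bound over all $v$ and all rounds. Within time $C(K+\log n)$, every cohort member detects every $v$, and so has the full span. Lemma 5 bounds the exit phases. ∎

When $\log n$ is of order $K$, coding thus gives $O(K)$, whereas every uncoded policy needs $\Omega(K^{3/2})$.

## VI. Conclusions

With random push contacts, the best deadline that an uncoded policy can give all of $n$ non-persistent peers is $\Theta(K+\sqrt K\log n)$. When $\log n=o(\sqrt K)$, no arrival pattern needs to cost any peer more than a vanishing fraction of the ideal time.

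Our policy relies on a tracker, its constants are large, and we have not treated tit-for-tat contacts. It remains open whether a purely local rule can attain the same guarantee.

## Appendix: Proof of Corollary 2

Scale time so that $\nu=1$, and take $k=\lceil\sqrt{K-2}\rceil$. The right side of (8) is then at most $a+a'\log(n/\eta)$, where $a=(1+C\epsilon)K$ and $a'=C_\epsilon\sqrt K$.

Fix a horizon $t$ and put
$$F=\sup_{s\le t}\mathbb EN(s)\le\lambda t,\qquad z=2+\lambda(a+a'),\qquad G=F+z.$$
For $y\ge1$, let
$$n=\lceil G^2e^{2y}\rceil,\qquad \eta=e^{-y},\qquad d(y)=a+a'(2\log G+4y).$$

Consider a peer arriving at time $s\le t$. The population on $[s,s+d(y)]$ is at most $N(s-)+1$ plus a Poisson variable of mean $\lambda d(y)$. This sum has mean at most $CG^2y$. By Markov's inequality, it exceeds $n$ with probability at most $Ce^{-y}$.

On the event $N(s)\le n$, cancel all later arrivals that would raise the population above $n$, and apply Proposition 1. The sojourn time $T$ in the original network then satisfies
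$$\mathbb P(T>d(y))\le Ce^{-y},$$
uniformly in $s\le t$.

Integrating this tail gives $\mathbb ET\le a+Ca'\log G$. By Campbell's formula, it also gives $F\le\lambda(a+Ca'\log G)$. Hence $G\le Cz\log G$, which forces $\log G\le C\log z$, independently of $t$. Finally,
$$a'\log z\le C_\epsilon\sqrt K\log(2+\lambda)+\epsilon K .$$
Taking $\epsilon$ to be a small multiple of $\min\{\gamma,1\}$ completes the proof. ∎
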